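# Uncertainty Quantification in Coupled Gaussian Process Surrogates via a Single Kriging Predictor: A Short Proof of the Finite-Sample Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the solvers of a coupled simulation are replaced by Gaussian process (GP) surrogates, the uncertainty of each surrogate is passed on to the coupled solution. Abboud, de Lambert, Garnier and Leturcq bound this effect, with high probability, in terms of the fill distances of the training designs. This work gives a short proof of their bound. All outputs of a surrogate are predicted with the kriging weights of its roughest latent kernel, and the multi-output variance estimate follows from an inclusion of Sobolev spaces. The argument also replaces an invalid step of the original proof. An example shows that the constants taken from the scalar theory cannot be arbitrary, but enlarging one constant per surrogate is always enough. Valid constants can also be fixed once and for all for each latent kernel.

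**Key words:** uncertainty quantification, Gaussian process regression, coregionalization, fill distance, code coupling

## 1. Introduction

A partitioned multiphysics simulation calls several solvers in turn until their shared variables reach a fixed point. Replacing the solvers by GP surrogates makes repeated simulation affordable, but raises the question of how far the surrogate uncertainty can move that fixed point. The main result of Abboud et al. [1, Proposition 4] is a finite-sample answer for kernels given by a linear model of coregionalization (LMC). Its central step lifts the scalar variance bound of Wu and Schaback [2], in the form given by Kanagawa et al. [3], to several outputs. In [1] the lift uses scalar projections, feature maps and a direct sum of Hilbert spaces. It is obtained here by testing one linear predictor.

The ingredients have clear precedents. Bounding a kriging variance by inserting convenient weights is the method of [2]. Predicting a process with a rougher kernel, at the price of a comparison constant, is analysed by Wang, Tuo and Wu [4]. Wittwar, Santin and Haasdonk [5] study when the error function of a separable matrix-valued kernel reduces to scalar ones, and note the difficulty caused by overlapping components. The final union bound and contraction estimate are those of [1], in condensed form.

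One qualification is necessary. The bound in [1] contains the constants of the scalar theorem, which asserts their existence without specifying them. **If the statement is read as allowing every valid choice of these constants, it is false** (Section 2.4). We prove the same inequality, for the same kernels, designs and couplings, with the constants chosen as follows: start from any valid choice and enlarge one constant per surrogate. The complete proof is in Section 2.3. Section 3, which that proof does not need, shows that each constant may instead be chosen from its own latent kernel alone.

## 2. General Methodology

This section fixes the setting of [1], proves the bound, and tests the role of its constants on an analytical example.

### 2.1 Coupling of surrogates as a fixed-point problem

Consider $C\ge2$ surrogates $f^{(c)}:\mathcal X_c\subset\mathbb R^{d_c}\to\mathbb R^{D_c}$, and write $\|g\|_{\infty,2}=\sup_x\|g(x)\|_2$.

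**Definition 1 (Coupling operator and solution map).** Fixed transfer operators $\Gamma_1,\Gamma_{1,2},\dots,\Gamma_{C-1,C},\Gamma_C$ associate with a tuple $f=(f^{(c)})_c$ the map
$$
\mathcal T_f=\Gamma_C\circ f^{(C)}\circ\Gamma_{C-1,C}\circ\cdots\circ f^{(1)}\circ\Gamma_1
$$
on a Banach space $\mathcal U$. For $f$ in a class $\mathcal A$ on which $\mathcal T_f$ has a unique fixed point $u^\star(f)$, the coupled output is $\Phi(f)=H(u^\star(f))$, where $H:\mathcal U\to\mathcal Y$ is given.

**Assumption 1 (Uniform contraction [1]).** The map $H$ is $L_H$-Lipschitz, and every $\mathcal T_f$ with $f\in\mathcal A$ is $\rho$-Lipschitz for one $\rho\in(0,1)$. For some constants $L_1,\dots,L_C$, all $f,g\in\mathcal A$ and all $u\in\mathcal U$,
$$
\|\mathcal T_f(u)-\mathcal T_g(u)\|_{\mathcal U}\le\sum_{c=1}^C L_c\,\|f^{(c)}-g^{(c)}\|_{\infty,2}.
$$

Tuples at which $\Phi$ is evaluated are understood to lie in $\mathcal A$, its domain of definition.

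### 2.2 Uncertainty in multi-output Gaussian process surrogates

**Notation.** The index $c$ is dropped when only one surrogate is considered. A surrogate is a GP with values in $\mathbb R^D$ and LMC kernel
$$
\kappa(x,x')=\sum_{q=1}^Q B_q\,\kappa_q(x,x'),\qquad B_q\succeq0,
$$
where $\preceq$ is the Loewner order. All its outputs are observed without noise on a design $X=\{x_1,\dots,x_n\}$. Bars denote posterior means and covariances. The reproducing kernel Hilbert space (RKHS) of a scalar kernel $k$ is $(\mathcal H_k,\|\cdot\|_k)$.

**Definition 2 (Local fill distance).** For a radius $r>0$, fixed throughout,
$$
h_X(x)=\sup_{\|x'-x\|\le r}\ \min_i\|x'-x_i\|.
$$

**Definition 3 (Admissible parameters).** A scalar kernel $k$ on $\mathbb R^d$ is a *Sobolev kernel of order* $s>d/2$ if $\mathcal H_k=W_2^s(\mathbb R^d)$ with equivalent norms. A triple $(s,\mathcal C,h_0)$ with $\mathcal C,h_0>0$ is *admissible* for $k$ if, for all $x$ and all finite $X$,
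$$
h_X(x)\le h_0\quad\Longrightarrow\quad \bar k(x,x)\le\mathcal C\,h_X(x)^{2s-d}.\tag{1}
$$

Every Sobolev kernel has admissible parameters [2], [3, Theorem 5.4], and they remain admissible when $\mathcal C$ is increased. That the latent kernels are Sobolev kernels satisfying (1) is a hypothesis of the result in [1].

### 2.3 Theoretical control of the predictive variance

**Objective and strategy.** The posterior covariance is at most the error covariance of any linear predictor. It therefore suffices to find one vector of weights that suits all the latent kernels, and the roughest kernel supplies it.

Fix $x$ and $X$. For $w\in\mathbb R^n$ and a scalar kernel $k$, put
$$
\begin{aligned}
e_k(w)&=k(x,x)-2\sum_iw_ik(x,x_i)+\sum_{i,j}w_iw_jk(x_i,x_j)\\
&=\sup_{\|g\|_k\le1}\Big|g(x)-\sum_iw_ig(x_i)\Big|^2 .
\end{aligned}\tag{2}
$$
The two expressions agree because, by the reproducing property, both equal $\|k(\cdot,x)-\sum_iw_ik(\cdot,x_i)\|_k^2$.

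The first expression is the variance of the prediction error for a GP with kernel $k$. Gaussian conditioning is least-squares projection, so $\bar k(x,x)=\min_we_k(w)$, and the minimizers are the kriging weights. For the same reason, a GP $f$ with LMC kernel satisfies, for every $w$,
$$
\bar\kappa(x,x)\ \preceq\ \operatorname{Cov}\Big(f(x)-\sum_iw_if(x_i)\Big)=\sum_{q=1}^Qe_{\kappa_q}(w)\,B_q .\tag{3}
$$

Now let the $\kappa_q$ be Sobolev kernels of orders $s_q$, numbered so that $s_1=\min_qs_q$. Since $W_2^{s_q}$ is continuously included in $W_2^{s_1}$, there is $\gamma\ge1$ such that
$$
\|g\|_{\kappa_1}^2\le\gamma\,\|g\|_{\kappa_q}^2\qquad\text{for all }q\text{ and all }g\in\mathcal H_{\kappa_q}.\tag{4}
$$

**Theorem 1 (Multi-output fill-distance bound).** *Take any admissible parameters for $\kappa_1,\dots,\kappa_Q$ and multiply the constant of $\kappa_1$ by $\gamma$. The resulting parameters $(s_q,\mathcal C_q,h_{0,q})$ are admissible, and whenever $h_X(x)\le\min_qh_{0,q}$,*
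$$
\bar\kappa(x,x)\ \preceq\ \Big(\sum_{q=1}^Q\mathcal C_q\,h_X(x)^{2s_q-d}\Big)\sum_{q=1}^QB_q .\tag{5}
$$

*Proof.* Admissibility holds because $\gamma\ge1$. Let $w$ be the kriging weights of $\kappa_1$. By (4), the unit ball of $\mathcal H_{\kappa_q}$ lies in $\sqrt\gamma$ times that of $\mathcal H_{\kappa_1}$. Hence (2) and (1) give, for every $q$,
$$
e_{\kappa_q}(w)\le\gamma\,e_{\kappa_1}(w)=\gamma\,\bar\kappa_1(x,x)\le\mathcal C_1\,h_X(x)^{2s_1-d}.
$$
Inserting this in (3) yields (5), already with the term $q=1$ alone in the first sum. ∎

**Remark 1 (Interpretation of Theorem 1).** The factor $\gamma$ depends only on the latent kernels. For Matérn kernels one can take $\gamma=\max_q\sup_\xi\hat\kappa_q(\xi)/\hat\kappa_1(\xi)$, a ratio of spectral densities as in [4]. Arbitrary admissible parameters can be kept unchanged in two cases.

- *When $\gamma=1$.* This includes $Q=1$. Every LMC kernel can be written in this way, since replacing $(\kappa_1,B_1)$ by $(\gamma\kappa_1,B_1/\gamma)$ does not alter the GP.
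- *When $\kappa=\operatorname{diag}(\kappa_1,\dots,\kappa_D)$.* Then $\bar\kappa=\operatorname{diag}(\bar\kappa_1,\dots,\bar\kappa_D)$ and $\sum_qB_q=I$, so (5) follows directly from (1).

The main result of [1] now follows.

**Proposition 1 (Finite-sample high-probability bound).** *Suppose that Assumption 1 holds. For $c=1,\dots,C$, let surrogate $c$ have kernel $\kappa^{(c)}=\sum_{q=1}^{Q_c}B_q^{(c)}\kappa_q^{(c)}$, with $B_q^{(c)}\succeq0$ and Sobolev latent kernels. Let their parameters $(s_{c,q},\mathcal C_{c,q},h_{0,c,q})$ be chosen as in Theorem 1, and let the design $X^{(c)}$ satisfy*
$$
h^{(c)}:=\sup_{x\in\mathcal X_c}h_{X^{(c)}}(x)\le\min_qh_{0,c,q}.
$$
*Perturb the posterior means by offsets $\delta^{(c)}\sim\mathcal N(0,\Sigma_c)$, constant in $x$, with*
$$
\lambda_{\max}(\Sigma_c)\le\sup_{x\in\mathcal X_c}\lambda_{\max}\big(\bar\kappa^{(c)}(x,x)\big).
$$
*Then, for every $\beta\in(0,1)$, with probability at least $1-\beta$,*
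$$
\big\|\Phi(\{\bar\mu^{(c)}+\delta^{(c)}\}_c)-\Phi(\{\bar\mu^{(c)}\}_c)\big\|_{\mathcal Y}
\le\frac{L_H}{1-\rho}\sum_{c=1}^CL_c\sqrt{2D_c\,\sigma_c^2\,\log\frac{2CD_c}{\beta}},\tag{6}
$$
*where*
$$
\sigma_c^2=\lambda_{\max}\Big(\sum_{q=1}^{Q_c}B_q^{(c)}\Big)\sum_{q=1}^{Q_c}\mathcal C_{c,q}\,\big(h^{(c)}\big)^{2s_{c,q}-d_c}.
$$

*Proof.* By (5), every coordinate of $\delta^{(c)}$ has variance at most $\sigma_c^2$. The Gaussian tail bound shows that its absolute value exceeds $t_c=\sigma_c\sqrt{2\log(2CD_c/\beta)}$ with probability at most $\beta/(CD_c)$. Summing over all coordinates of all surrogates, we have $\|\delta^{(c)}\|_2\le\sqrt{D_c}\,t_c$ for every $c$ with probability at least $1-\beta$.

Let $u$ and $\hat u$ be the fixed points for $\bar\mu$ and $\bar\mu+\delta$. By Assumption 1,
$$
\begin{aligned}
\|\hat u-u\|_{\mathcal U}
&\le\|\mathcal T_{\bar\mu+\delta}(\hat u)-\mathcal T_{\bar\mu}(\hat u)\|_{\mathcal U}+\|\mathcal T_{\bar\mu}(\hat u)-\mathcal T_{\bar\mu}(u)\|_{\mathcal U}\\
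&\le\sum_cL_c\|\delta^{(c)}\|_2+\rho\,\|\hat u-u\|_{\mathcal U}.
\end{aligned}
$$
Solving for $\|\hat u-u\|_{\mathcal U}$ and applying $H$ gives (6). ∎

**Remark 2 (Comparison with the original argument).** Inequality (6) is the inequality of [1, Proposition 4]. The proof there rests on [1, Theorem 3], in which the distance to a span in a direct sum is bounded by a sum of distances to the individual spans. That step lets each latent kernel choose its own weights, whereas a predictor has only one set. For $a_q\ge0$, what always holds is the lower bound
$$
\min_w\sum_qa_q\,e_{\kappa_q}(w)\ \ge\ \sum_qa_q\min_we_{\kappa_q}(w),
$$
and the next example shows that the ratio of the two sides can be arbitrarily large.

### 2.4 Analytical example: the parameters cannot be arbitrary

This subsection shows that (5) and (6) can both fail for admissible parameters if the factor $\gamma$ is omitted.

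**Latent kernels.** Take $d=1$, $r=1/2$ and $M>0$. For $q=1,2$, set
$$
k_0(x,x')=e^{-|x-x'|},\qquad g_q(x)=e^{-q|x|},\qquad \kappa_q(x,x')=k_0(x,x')+M\,g_q(x)g_q(x').
$$
The RKHS of $k_0$ is $W_2^1(\mathbb R)$, with $\|g\|_{k_0}^2=\frac12\int(g^2+g'^2)$. Thus $\|g_q\|_{k_0}^2\le5/4$, and the Cauchy–Schwarz inequality gives $k_0\preceq\kappa_q\preceq(1+5M/4)\,k_0$ in the order of positive semidefinite kernels.

Aronszajn's inclusion theorem [6] states that $k\preceq a\,k'$ implies $\mathcal H_k\subset\mathcal H_{k'}$ and $\|g\|_{k'}^2\le a\|g\|_k^2$. So both $\kappa_q$ are Sobolev kernels of order $1$, and (4) holds with $\gamma=1+5M/4$.

**Admissible parameters independent of $M$.** Suppose $h_X(x)\le1$, and let $y\in X$ be nearest to $x$, at distance $t\le h_X(x)$. Give $y$ the weight $\omega=g_q(x)/g_q(y)$ and all other points the weight zero. This cancels the term containing $M$. Since $e^{-2t}\le\omega\le e^{2t}$ and $t\le1$, we have $|\omega-1|\le7t$ and $\omega\le8$. Therefore
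$$
\bar\kappa_q(x,x)\le(1-\omega)^2+2\omega(1-e^{-t})\le49t^2+16t\le65\,h_X(x).
$$
The triple $(1,65,1)$ is thus admissible for both kernels, whatever the value of $M$.

**Posterior variance of the sum.** Take $D=1$, $B_1=B_2=1$, $\mathcal X=[0,1/2]$ and $X=\{0\}$, so that $\sup_{\mathcal X}h_X=1$. A single weight cannot cancel both terms containing $M$:
$$
\bar\kappa(\tfrac12,\tfrac12)\ge M\min_\omega\big[(e^{-1/2}-\omega)^2+(e^{-1}-\omega)^2\big]
=\frac M2\,(e^{-1/2}-e^{-1})^2\ge\frac M{36}.
$$
With the parameters $(1,65,1)$, the right side of (5) equals $260$. Hence (5) fails for large $M$.

**Coupled system.** Couple two such surrogates, with zero prior means and zero data, so that $\bar\mu=0$. Let $\mathcal A$ consist of the pairs of constant functions, and take
$$
\mathcal U=\mathcal Y=\mathbb R,\qquad\Gamma_1\equiv0,\qquad\Gamma_{1,2}\equiv\tfrac12,\qquad\Gamma_2=H=\mathrm{Id}.
$$
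Then $\mathcal T_f(u)=f^{(2)}(1/2)$, and Assumption 1 holds with $\rho=1/2$ and $L_H=L_1=L_2=1$. The variances $\Sigma_1=\Sigma_2=M/36$ are allowed.

The left side of (6) is $|\delta^{(2)}|$. With the parameters $(1,65,1)$ and $\beta$ fixed, the right side does not depend on $M$. The probability of (6) therefore tends to $0$ as $M\to\infty$.

**Discussion.** Some choice of the parameters is unavoidable in any proof of (6). In this example the posterior variance and $\gamma$ both grow linearly in $M$, so the enlargement in Theorem 1 has the right order.

## 3. Application: Parameters Attached to Individual Kernels

In Theorem 1, the constant of the roughest kernel depends on the other kernels through $\gamma$. One may ask for parameters that are assigned to each kernel before the model is assembled. Applying (3) to the polynomial-reproducing weights of Wu and Schaback [2] provides them. The argument also reproves (1).

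**Theorem 2 (Kernel-by-kernel parameters).** *Every Sobolev kernel $k$ of order $s$ has admissible parameters $(s,\mathcal C(k),h_0(k))$, depending only on $k$ and $r$, such that Theorem 1's bound (5) and Proposition 1 hold with these parameters for all LMC models.*

*Proof.* Write $h=h_X(x)$, which is positive because $X$ is finite.

**Common weights.** Fix an integer $m>d/2$. In the ball of radius $1/2$ about the origin, choose points $z_1,\dots,z_N$ at which interpolation by polynomials of degree less than $m$ is uniquely solvable. By continuity of matrix inversion, there are $\eta_m\in(0,1/2]$ and $\Lambda_m$ with the following property. Any points $y_j$ with $\|y_j-z_j\|\le\eta_m$ are distinct and carry weights $\omega_j$ such that
$$
\sum_j|\omega_j|\le\Lambda_m,\qquad\sum_j\omega_jp(y_j)=p(0)\quad\text{whenever }\deg p<m.
$$

Suppose $h\le r\eta_m$ and put $\tau=h/\eta_m$. Each point $x+\tau z_j$ is within $r$ of $x$, hence within $h$ of a design point, which we write as $x+\tau y_j$. Then $\|y_j-z_j\|\le\eta_m$ and $\|y_j\|\le1$. Let $w$ give these design points the weights $\omega_j$ and the others the weight zero.

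Taylor's formula for $\tau\|\xi\|\le1$, and the triangle inequality otherwise, give
$$
\Big|1-\sum_j\omega_je^{\mathrm i\tau\xi\cdot y_j}\Big|\le(1+\Lambda_m)\min(1,\tau\|\xi\|)^m .
$$
Let $k$ have order $s$ and put $\nu=\min(s,m)$. Use the norm $\|g\|_{W_2^\nu}^2=\int|\hat g|^2(1+\|\xi\|^2)^\nu\,d\xi$, with the unitary Fourier transform. Fourier inversion and the Cauchy–Schwarz inequality yield
$$
\Big|g(x)-\sum_iw_ig(x_i)\Big|^2\le(1+\Lambda_m)^2\,\|g\|_{W_2^\nu}^2\int_{\mathbb R^d}\frac{\min(1,\tau\|\xi\|)^{2m}}{\|\xi\|^{2\nu}}\,d\xi .
$$
The integral converges because $d/2<\nu\le m$, and by scaling it is a constant times $\tau^{2\nu-d}$. Since $\mathcal H_k$ is continuously included in $W_2^\nu$, (2) gives
$$
e_k(w)\le K(k,m)\,h^{2\min(s,m)-d}\tag{7}
$$
for a constant $K(k,m)$ independent of $x$ and $X$. The weights $w$ do not depend on $k$.

**Choice of the parameters.** With $m$ ranging over the integers in $(d/2,\,s+2]$, define
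$$
\mathcal C(k)=\max\{1,\ \max_mK(k,m)\},\qquad h_0(k)=\min\{\mathcal C(k)^{-1/2},\ \min_mr\eta_m\}.
$$
Consider an LMC model with $s_1=\min_qs_q$, and assume $h\le\min_qh_0(\kappa_q)$, so that $h\le1$. Use the weights for $m=\lceil s_1\rceil+1$, which lies in the range of every $\kappa_q$.

If $s_q\le m$, then (7) gives $e_{\kappa_q}(w)\le\mathcal C(\kappa_q)h^{2s_q-d}$. If $s_q>m$, it gives
$$
e_{\kappa_q}(w)\le\mathcal C(\kappa_q)\,h^{2m-d}\le\mathcal C(\kappa_q)\,h^2\,h^{2s_1-d}\le h^{2s_1-d}\le\mathcal C(\kappa_1)\,h^{2s_1-d}.
$$
In both cases $e_{\kappa_q}(w)$ is at most one term of the first sum in (5), so (3) proves (5). The case $Q=D=1$, $B_1=1$ shows that the parameters are admissible. Finally, the proof of Proposition 1 uses the parameters only through (5). ∎

## 4. Conclusion

The finite-sample bound of [1] follows from one use of the scalar variance bound per surrogate, a Sobolev inclusion, a union bound and the contraction inequality. The simplification comes from predicting every latent component with the same weights, those of the roughest kernel. The bound is false for arbitrary admissible constants. It holds for all the models considered in [1] once one constant per surrogate is enlarged, or with constants fixed in advance for each latent kernel. For independent outputs with one kernel each, no change of constants is needed.
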